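# When is a choice optimal under cumulative prospect theory? An exact test in discrete state-space and its limits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decision analysis; Cumulative prospect theory; Stochastic dominance; Revealed preference; Computational complexity

## Abstract

An alternative that is non-dominated in the sense of prospect stochastic dominance may still be rejected by every decision maker who follows cumulative prospect theory (CPT). This paper determines exactly when an alternative is optimal for some such decision maker. We assume a finite state-space, a known reference outcome, and a feasible set that is a finite union of polytopes. The value function is unknown, strictly increasing and S-shaped. The two probability weighting functions are unknown, strictly increasing and convex above given thresholds. Although the optimality conditions are bilinear in these unknowns, they reduce to one linear program for a list of alternatives, and to one mixed-integer linear program of polynomial size for a feasible set given by mixed-binary linear constraints. Dual multipliers yield a rationalizing preference. Moreover, any choice that maximizes the sum of several such CPT values is optimal for a single CPT decision maker.

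We also establish the limits of this reduction when the threshold for losses is positive. If the loss weighting function must in addition be concave on a given initial interval, or if two choices must be explained jointly, the problem is complete for the existential theory of the reals for lists, and $\Sigma_2^p$-hard for mixed-binary feasible sets.

## 1. Introduction

Under incomplete preference information, two questions can be asked about a decision alternative. Is there another alternative that all admissible decision makers prefer? Is there an admissible decision maker for whom it is the best one? The first question concerns dominance and the second optimality. Only the second settles whether a theory can explain an observed choice. Under expected utility theory (EUT), Fishburn (1974) linked optimality to dominance by mixtures of distributions. Linear programming (LP) tests are available for lists of alternatives (Bawa et al., 1985) and for portfolios (Kopa & Post, 2009; Post, 2003).

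For cumulative prospect theory (CPT; Tversky & Kahneman, 1992), the first question is addressed by Prospect Stochastic Dominance (PSD; Levy & Wiener, 1998) and its weighted version (PWSD; Baucells & Heukamp, 2006). Xu and Liesiö (2025) develop mixed-integer linear programming (MILP) models that search a feasible set for an alternative dominating a given benchmark. Their purpose is to answer the second question. In their Sections 5.1 and 5.2, they read the absence of a dominating alternative as showing that some CPT preference makes the benchmark optimal. Example 1 below shows that this inference fails already with three assets and two states. Their empirical conclusions are unaffected, since they do find dominating alternatives.

The obstacle to an exact test is that CPT value is bilinear in the value function and the weighting functions. The admissible functionals do not form a convex set, so the separation argument used under EUT does not apply directly. Existing approaches avoid or approximate this difficulty. Post and Levy (2005) use first-order conditions, which alone do not guarantee a global maximum. Arvanitis and Topaloglou (2017) and Arvanitis et al. (2020) test efficiency and spanning for S-shaped expected utility. Bernard et al. (2015) rationalize choices in complete markets with a continuum of states. Polisson et al. (2020) reduce the testing of rank-dependent utility to finitely many inequalities, but these remain bilinear. Zhang et al. (2026) handle related bilinear terms with McCormick relaxations.

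We give what is, to our knowledge, the first exact linear characterization of optimality with both the value function and the weighting functions unknown. It covers the preference class of Xu and Liesiö (2025), with strictly increasing value functions, on finite unions of polytopes in a discrete state-space. The test averages alternatives in two ways at once: gains through their distribution functions, and losses through their quantile functions (Theorem 1). It leads to an LP for lists and a single MILP for implicitly defined sets, where the problem is coNP-complete (Theorem 2).

This preference class requires the weighting functions to be convex at large probabilities. It does not require concavity at small probabilities, because that requirement has no effect on dominance. For optimality, we show that concavity is likewise immaterial for gains but decisive for losses. Imposing it on losses makes the test for lists as hard as solving arbitrary polynomial systems over the reals. For implicit sets it rules out any polynomial-time reduction to MILP, unless the polynomial hierarchy collapses. A second observed choice has the same effect when the convexity threshold for losses is positive (Theorem 3). State probabilities are known in these results, unlike in the NP-completeness theorem of Egozcue (2026) for probabilistic sophistication.

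The proofs build on three earlier ideas: Fishburn's mixtures, local linearization of non-expected utility (Chew et al., 1987; Machina, 1982), and the interpretation of multipliers of dominance constraints as utility or weighting functions (Dentcheva & Ruszczyński, 2003, 2006). The new step is to linearize gains and losses in different variables, so that the resulting bounds are global and the multipliers can be turned back into one CPT preference.

Section 2 defines the problem and Section 3 characterizes optimality. Section 4 develops the optimization models, Section 5 establishes their limits, and Section 6 concludes.

## 2. Dominance and optimality under incomplete preference information

There are $n$ states with probabilities $p_1,\dots,p_n>0$. A prospect $X$ is identified with its outcome vector $x\in(a,b)^n$. The reference outcome is normalized to zero, and $a<0<b$. The feasible set $\mathbb X\subset(a,b)^n$ is a finite union of polytopes and contains the benchmark $Y$. This covers finite lists, long-only portfolios, and projections of bounded mixed-binary linear systems.

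Write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. For $t\ge0$ and $q\in[0,1)$, let

$$G_X(t)=\mathbb P(X>t),\qquad L_X(t)=\mathbb P(X<-t),\qquad Q_X(q)=\min\{t\ge0\mid L_X(t)\le q\}.$$

Thus the quantile function $Q_X$ lists the losses of $X$ from the largest to the smallest.

A *value function* $u:[a,b]\to\mathbb R$ is continuous and strictly increasing, convex on $[a,0]$ and concave on $[0,b]$, with $u(0)=0$. The loss function $v(t)=-u(-t)$ is then concave on $[0,-a]$. A *weighting function* is a strictly increasing map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. The set $W^c$ consists of the weighting functions that are convex on $[c,1]$. The CPT value of $X$ is $V(X)=V^+(X)-V^-(X)$, where

$$V^+(X)=\int_0^b w^+(G_X(t))\,du(t),\qquad V^-(X)=\int_0^{-a}w^-(L_X(t))\,dv(t).\tag{1}$$

Fix $c^+,c^-\in[0,1]$, and let $\mathcal P$ be the set of all such functionals $V$ with $w^+\in W^{c^+}$ and $w^-\in W^{c^-}$.

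Interpolating $w^\pm$ linearly between $c^\pm$ and the finitely many event probabilities leaves $V$ unchanged. We may therefore take the weighting functions to be continuous and piecewise linear with positive slopes. In that case

$$V^-(X)=\int_0^1v(Q_X(q))\,dw^-(q).\tag{2}$$

**Definition 1 (PWSD).** Prospect $X$ dominates $Y$, denoted by $X\succeq_{c^-}^{c^+}Y$, if $V(X)\ge V(Y)$ for all $V\in\mathcal P$.

PSD is the same relation with the weighting functions restricted to be linear. By approximation, allowing merely non-decreasing value functions changes neither relation. Strict monotonicity matters in the next definition, because a constant value function makes every prospect optimal.

**Definition 2 (CPT-optimality).** The benchmark $Y$ is CPT-optimal if there exists $V\in\mathcal P$ such that $V(Y)\ge V(X)$ for all $X\in\mathbb X$.

**Example 1.** Take two equally likely states. Let $\mathbb X$ consist of the long-only portfolios of $Y=(-1,-9)$, $X_1=(0,-12)$ and $X_2=(-4,-2)$. With weights $\lambda_1,\lambda_2$ on $X_1,X_2$, the two losses are $1-\lambda_1+3\lambda_2$ and $9+3\lambda_1-7\lambda_2$. The second is always at least 2.

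Suppose that this portfolio dominates $Y$ by PSD. The loss function $v(t)=\min\{t,2\}$ gives $\lambda_1\ge3\lambda_2$, and $v(t)=t$ gives $\lambda_1\le2\lambda_2$. Hence no portfolio other than $Y$ dominates $Y$, by PSD or by PWSD.

Nevertheless, for any $V\in\mathcal P$ and $\pi=w^-(1/2)$,

$$\begin{aligned}V^-(X_1)+V^-(X_2)&=(1-\pi)[v(0)+v(2)]+\pi[v(12)+v(4)]\\&\le2(1-\pi)v(1)+2\pi v(8)<2V^-(Y).\end{aligned}$$

Every CPT decision maker thus strictly prefers $X_1$ or $X_2$ to $Y$.

## 3. CPT-optimality in discrete state-space

The benchmark determines a grid of gains and a grid of loss probabilities. Let $0=g_0<g_1<\dots<g_J=b$, where $g_1,\dots,g_{J-1}$ are the distinct positive outcomes of $Y$. Put

$$\gamma_j=\mathbb P(Y\ge g_j),\qquad\sigma_j=\min\{\gamma_j,c^+\},\qquad j=1,\dots,J.$$

Let $0=q_0<\dots<q_I=1$ be the distinct elements of $\{0,c^-,1\}\cup\{\mathbb P(Y\le y_k)\mid y_k<0\}$. Then $G_Y=\gamma_j$ on $[g_{j-1},g_j)$, and $Q_Y$ is constant on $[q_i,q_{i+1})$. For $j=1,\dots,J$ and $i=0,\dots,I-1$, define

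$$A_j(X)=\int_0^{g_j}G_X(t)\,dt,\qquad B_i(X)=\begin{cases}Q_X(q_i),&q_i<c^-,\\[2pt]\int_{q_i}^1Q_X(q)\,dq,&q_i\ge c^-.\end{cases}\tag{3}$$

Finally, let

$$\mathbb X_Y=\{X\in\mathbb X\mid\mathbb P(X\ge g_j)\ge\sigma_j\ \ \forall j\}$$

be the set of feasible prospects whose upper tail of gains is at least as good as that of $Y$.

**Definition 3.** A *dominating family* consists of finitely many prospects $X_l\in\mathbb X_Y$ and weights $\lambda_l>0$ that sum to one and satisfy

$$\sum_l\lambda_lA_j(X_l)\ge A_j(Y)\ \ \forall j,\qquad\sum_l\lambda_lB_i(X_l)\le B_i(Y)\ \ \forall i.\tag{4}$$

Its *excess return* is $\sum_l\lambda_l\mathbb E[X_l]-\mathbb E[Y]$. The supremum of the excess returns of all dominating families is denoted by $\Delta(Y)$.

Since $Y$ alone is a dominating family, $\Delta(Y)\ge0$. The upper-tail condition applies to each member separately, whereas (4) applies to averages. A family is neither a portfolio nor a lottery over its members, because its losses are averaged rank by rank. In Example 1, equal weights on $X_1$ and $X_2$ give the ranked losses $(8,1)$, against $(9,1)$ for $Y$. Hence $\Delta(Y)\ge1/2$ there.

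**Lemma 1.** *(i) If a dominating family has a positive excess return, then $\sum_l\lambda_lV(X_l)>V(Y)$ for every $V\in\mathcal P$.*

*(ii) A single prospect $X\in\mathbb X$ forms a dominating family if and only if $X\succeq_{c^-}^{c^+}Y$.*

Appendix A contains the proofs. By part (ii), the PWSD model of Xu and Liesiö (2025) is the restriction of Definition 3 to families with one member.

The converse of part (i) needs a finite description of $\mathbb X$. We measure violations of the upper-tail condition by

$$\Pi(X)=\sum_{j=1}^J\int_{g_{j-1}}^{g_j}(\sigma_j-G_X(t))^+\,dt.$$

This function is non-negative, and a feasible $X$ has $\Pi(X)=0$ exactly when $X\in\mathbb X_Y$.

**Lemma 2.** *There is a finite set $\mathbb X^\circ\subseteq\mathbb X$ with the following property. Every $X\in\mathbb X$ is a convex combination $\sum_l\lambda_lX_l$ of elements of $\mathbb X^\circ$ such that $\phi(X)=\sum_l\lambda_l\phi(X_l)$ simultaneously for all $\phi\in\{\mathbb E,\Pi,A_1,\dots,A_J,B_0,\dots,B_{I-1}\}$.*

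We can now state the main result.

**Theorem 1.** *Let $\mathbb X$ be a finite union of polytopes, $Y\in\mathbb X$ and $c^+,c^-\in[0,1]$. The following statements are equivalent.*

*(i) $Y$ is CPT-optimal.*

*(ii) $Y$ maximizes over $\mathbb X$ a sum of one or more functionals from $\mathcal P$.*

*(iii) $\Delta(Y)=0$.*

*(iv) There exist $\mu\in\mathbb R_+^J$ and $\nu\in\mathbb R_+^I$ such that $Y$ maximizes over $\mathbb X_Y$ the function*

$$\Lambda(X)=\mathbb E[X]+\sum_j\mu_jA_j(X)-\sum_i\nu_iB_i(X).\tag{5}$$

*(v) For every $C>0$, $Y$ is optimal in $\mathbb X$ for some $V\in\mathcal P$ such that*

- *$u$ is piecewise linear over gains and linear over losses;*
- *the slope of $u$ over losses is at least $C$ times its largest slope over gains;*
- *$w^+$ is concave on $[0,1]$, and $w^-$ is concave on $[0,q_1]$.*

The preference in (v) is constructed explicitly. The multipliers $\mu$ enter the value function for gains, and the multipliers $\nu$ give the weighting function for losses. The weighting function for gains acts as an exact penalty on prospects outside $\mathbb X_Y$.

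The equivalence of (i) and (ii) is a representative agent theorem. A sum of CPT functionals with different value and weighting functions is generally not a CPT functional. Even so, a group with a common reference outcome that maximizes such a sum only makes choices that some individual could have made.

Statement (v) shows what one choice cannot reveal within $\mathcal P$. It cannot establish strict convexity of the value function over losses, or strict convexity of $w^+$ anywhere. Nor can it place an upper bound on loss aversion.

The theorem also identifies a case in which non-dominance does imply optimality, even on non-convex feasible sets. The corresponding statement under EUT is false (Kopa & Post, 2009).

**Corollary 1.** *Suppose that $c^+=1$ and no feasible prospect has a negative outcome. Then $Y$ is CPT-optimal if and only if no feasible prospect with a different distribution first-order stochastically dominates $Y$.*

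## 4. Optimization models for testing CPT-optimality

From here on, all data are rational and $c^+,c^-$ are fixed.

### 4.1. Formulating the test

For a list of prospects, Definition 3 is already an LP. One discards the prospects outside $\mathbb X_Y$ and maximizes the excess return over $\lambda\ge0$ subject to (4) and $\sum_l\lambda_l=1$. This LP has $R=I+J+1\le n+4$ constraints.

Suppose instead that $\mathbb X$ is the projection of a bounded mixed-binary linear system with $h$ binary variables. Put $M=b-a$. One member of a family is described by $x\in\mathbb X$, binary variables $\zeta_{jk}$ and $\xi_{ik}$, and a vector $z=(z^0,z^A,z^B)$ with $0\le z_i^B\le M$, subject to

$$z^0=\sum_kp_kx_k,\qquad z_j^A=\sum_kp_k\min\{x_k^+,g_j\}\quad\forall j,\tag{6}$$

$$x_k+M(1-\zeta_{jk})\ge g_j\quad\forall j,k,\qquad\sum_kp_k\zeta_{jk}\ge\sigma_j\quad\forall j,\tag{7}$$

$$x_k^--M\xi_{ik}\le z_i^B\quad\forall k,\qquad\sum_kp_k\xi_{ik}\le q_i\qquad\text{if }q_i<c^-,\tag{8}$$

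$$\sum_kp_k\min\{x_k^-,x_{k'}^-\}-q_ix_{k'}^-\le z_i^B\quad\forall k'\qquad\text{if }q_i\ge c^-.\tag{9}$$

Each minimum or maximum of two bounded variables can be represented exactly with one binary variable. Write the resulting linear system, including finite bounds on all variables, as $D\mathbf y+E\mathbf e\le\mathbf f$. Here $\mathbf y$ collects the continuous variables, including $z$, and $\mathbf e$ collects the binary ones.

We take $R$ copies of this system and scale them as in disjunctive programming (Balas, 1979):

$$\begin{aligned}\max\quad&\sum_{l=1}^Rz^{0,l}-\mathbb E[Y]\\\text{s.t.}\quad&D\mathbf y^l+E\boldsymbol\eta^l\le\lambda_l\mathbf f\quad\forall l,\\&0\le\boldsymbol\eta^l\le\mathbf e^l,\quad(\lambda_l-1)\mathbf 1+\mathbf e^l\le\boldsymbol\eta^l\le\lambda_l\mathbf 1,\quad\mathbf e^l\text{ binary}\quad\forall l,\\&\sum_lz_j^{A,l}\ge A_j(Y)\ \ \forall j,\qquad\sum_lz_i^{B,l}\le B_i(Y)\ \ \forall i,\\&\sum_l\lambda_l=1,\quad\lambda\ge0.\end{aligned}\tag{10}$$

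### 4.2. Exactness and complexity

The next theorem confirms that these models are exact. It also shows that, unless P = NP, no polynomial-time test exists for general portfolio problems.

**Theorem 2.** *(i) CPT-optimality can be decided in polynomial time for lists of prospects, and for long-only portfolios of a fixed number of assets.*

*(ii) For a feasible set given by a bounded mixed-binary linear system, the optimal value of (10) is $\Delta(Y)$. Thus $Y$ is CPT-optimal if and only if this value is zero. The model has polynomial size and $O(n^3+nh)$ binary variables.*

*(iii) Deciding CPT-optimality for such feasible sets is coNP-complete. This holds already for long-only portfolios with equally likely states.*

## 5. Limits of mixed-integer tests

Empirical weighting functions tend to be concave at small probabilities. By Theorem 1(v), the test remains exact if this is required of $w^+$. It also remains exact if $w^-$ must be concave on $[0,d]$ with $d\le q_1$. We now remove this restriction on $d$, and also consider repeated choices.

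- **Problem (a).** Fix a rational $d$ with $0<d\le c^-$. Is $Y$ optimal in $\mathbb X$ for some $V\in\mathcal P$ whose $w^-$ is concave on $[0,d]$?
- **Problem (b).** Replace the condition $w^-\in W^{c^-}$ by the condition that $w^-$ is concave on $[0,d]$ and convex on $[d,1]$ for some unspecified $d\in[0,1]$. Is $Y$ optimal in $\mathbb X$ for some such preference?
- **Problem (c).** Suppose that $c^->0$. Given $Y\in\mathbb X$ and $Y'\in\mathbb X'$, does one $V\in\mathcal P$ make both benchmarks optimal in their respective sets?

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP. The class $\Sigma_2^p$ is the existential second level of the polynomial hierarchy.

**Theorem 3.** *Each of Problems (a), (b) and (c) is*

*(i) $\exists\mathbb R$-complete for lists of prospects, and $\exists\mathbb R$-hard for long-only portfolios;*

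*(ii) $\Sigma_2^p$-hard for feasible sets given by bounded mixed-binary linear systems.*

*The hardness results hold with equally likely states and no positive outcomes.*

By part (ii), no polynomial-time algorithm can solve these problems on mixed-binary sets, even with free calls to a MILP solver, unless the polynomial hierarchy collapses.

The reason is that Theorem 1 transfers the curvature of $v$ to $w^-$, and concavity of $w^-$ can block this transfer. Comparisons with the benchmark can then force products of marginal values to satisfy prescribed equations. The same construction gives a limitation that needs no complexity assumption.

**Corollary 2.** *For each of the preference classes in Problems (a) and (b), there is a list in which the benchmark maximizes the sum of two admissible functionals but is optimal for no single admissible functional.*

## 6. Discussion and conclusions

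For the preference class underlying PWSD, whether CPT explains one choice from a finite union of polytopes is a linear problem. The dominance model becomes an exact test once single competitors are replaced by dominating families. The test returns either a family containing a strictly better alternative for each admissible decision maker, or a preference that supports the choice. The complexity results are summarized below.

| Question | Lists | Long-only portfolios | Mixed-binary sets |
|---|---|---|---|
| One choice, class $\mathcal P$ | Polynomial time | coNP-complete | coNP-complete |
| Problems (a), (b), (c) | $\exists\mathbb R$-complete | $\exists\mathbb R$-hard | $\Sigma_2^p$-hard |

The analysis takes the reference outcome as known, allows ties, and imposes no link between $w^+$ and $w^-$. It also places no bounds on slopes, so the constructed $w^+$ may be much steeper near zero than empirical estimates. Which further restrictions preserve the linear structure is an open question. We have not studied the numerical performance of model (10). Since the LP behind it has at most $n+4$ constraints, column generation is a natural approach to large instances.

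## Appendix A. Proofs

We use the equivalence of $t<Q_X(q)$ and $q<L_X(t)$ for $t\ge0$. It gives

$$Q_X(q)=\int_0^{-a}\mathbf 1\{L_X(t)>q\}\,dt,\qquad\int_q^1Q_X(s)\,ds=\int_0^{-a}(L_X(t)-q)^+\,dt.\tag{A.1}$$

**Proof of Lemma 1.** Fix a dominating family and $V\in\mathcal P$ with piecewise linear weighting functions. The excess return equals $\delta^++\delta^-$, where

$$\delta^+=\sum_l\lambda_l\mathbb E[X_l^+]-\mathbb E[Y^+],\qquad\delta^-=\mathbb E[Y^-]-\sum_l\lambda_l\mathbb E[X_l^-].$$

*Gains.* Replace $u$ on $[0,b]$ by its linear interpolant at $g_0,\dots,g_J$, with slopes $u_1\ge\dots\ge u_J>0$. The value $V^+(X)$ is a non-negative combination of the values of $u$ at the gains of $X$. The replacement therefore leaves $V^+(Y)$ unchanged and does not increase any $V^+(X)$.

If $\gamma_j>c^+$, let $m_j$ be the left derivative of $w^+$ at $\gamma_j$. Otherwise let $m_j$ be the smallest slope of $w^+$. Convexity on $[c^+,1]$ gives $m_1\ge\dots\ge m_J>0$. In both cases,

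$$w^+(s)-w^+(\gamma_j)\ge m_j(s-\gamma_j)\qquad\forall s\in[\sigma_j,1].$$

For $X\in\mathbb X_Y$ we have $G_X\ge\sigma_j$ on $[g_{j-1},g_j)$. With $\alpha_j=u_jm_j$ and $\alpha_{J+1}=0$, it follows that

$$V^+(X)-V^+(Y)\ge\sum_j\alpha_j\int_{g_{j-1}}^{g_j}(G_X-G_Y)\,dt=\sum_j(\alpha_j-\alpha_{j+1})\big(A_j(X)-A_j(Y)\big).$$

The sequence $\alpha_j$ is non-increasing, and $A_J(X)=\mathbb E[X^+]$. Averaging and using (4), we obtain $\delta^+\ge0$ and

$$\sum_l\lambda_lV^+(X_l)-V^+(Y)\ge\alpha_J\delta^+.\tag{A.2}$$

*Losses.* The function $Z=Q_Y-\sum_l\lambda_lQ_{X_l}$ is non-decreasing on each $[q_i,q_{i+1})$. Hence (4) implies $Z\ge0$ on $[0,c^-)$. The function $H(q)=\int_q^1Z(s)\,ds$ is concave on each $[q_i,q_{i+1}]$ and non-negative at every $q_i\ge c^-$. So $H\ge0$ on $[c^-,1]$. Consequently,

$$\int_0^1f(q)Z(q)\,dq\ge0\tag{A.3}$$

for every non-negative step function $f$ that is non-decreasing on $[c^-,1)$. Indeed, on that interval such an $f$ is almost everywhere a non-negative combination of indicators of intervals $[q,1)$. Taking $f=1$ gives $\delta^-\ge0$.

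Let $q^*=\mathbb P(Y<0)$, which is one of the $q_i$. If $q^*<1$, the corresponding constraint in (4) has right-hand side zero. It forces $Q_{X_l}=0$ on $[q^*,1)$ for every $l$.

On $[0,q^*)$, define $f(q)=v'(Q_Y(q))\,(w^-)'(q)$ using right derivatives. This step function is finite and positive, because $0<Q_Y(q)<-a$. It is non-decreasing on $[c^-,q^*)$, because both factors are. On $[q^*,1)$, let $f$ be a positive constant no smaller than its earlier values. Formula (2), concavity of $v$, and (A.3) applied to $f-\min f$ give

$$V^-(Y)-\sum_l\lambda_lV^-(X_l)\ge\int_0^1fZ\,dq\ge(\min f)\,\delta^-.\tag{A.4}$$

Adding (A.2) and (A.4) proves (i). It also shows that a one-member dominating family dominates $Y$ by PWSD.

Conversely, suppose that $X\succeq_{c^-}^{c^+}Y$. The inequality $V(X)\ge V(Y)$, with $V$ given by (1), extends to non-decreasing and unnormalized functions with the same convexity properties. To see this, add $\varepsilon$ times the identity to each function, absorb the normalizing constants into the two branches of $u$, and let $\varepsilon\to0$.

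Take $u(t)=\min\{t^+,g_j\}$. The choice $w^+(s)=s$ gives $A_j(X)\ge A_j(Y)$. The choice $w^+(s)=\min\{s,\sigma_j\}$ gives $\int_0^{g_j}\min\{G_X,\sigma_j\}\,dt\ge g_j\sigma_j$, and hence $\mathbb P(X\ge g_j)\ge\sigma_j$.

Next take $u(t)=\min\{t,0\}$. Use $w^-(s)=\mathbf 1\{s>q_i\}$ if $q_i<c^-$, and $w^-(s)=(s-q_i)^+$ otherwise. By (A.1), this gives $B_i(X)\le B_i(Y)$. □

**Proof of Lemma 2.** Fix one of the polytopes forming $\mathbb X$ and an ordering of the symbols $x_1,\dots,x_n,g_0,\dots,g_J$. The points of the polytope that satisfy this ordering weakly form a polytope, which we call a cell. Finitely many cells cover $\mathbb X$.

Within a cell, the interval between two consecutive symbols has a length that is affine in $x$. On such an interval, the integrands defining $\Pi$ and $A_j$ are constants determined by the ordering. Thus $\Pi$ and $A_j$ are affine on the cell.

Moreover, $Q_X(q)=x_k^-$, where $k$ is the first state in ascending order at which cumulative probability exceeds $q$. The ordering determines both $k$ and the sign of $x_k$. Hence each $B_i$ is affine on the cell as well. The set $\mathbb X^\circ$ of all vertices of all cells has the required property. □

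**Proof of Theorem 1.** The implications (v) ⇒ (i) ⇒ (ii) are immediate.

*(ii) ⇒ (iii).* Suppose that $\Delta(Y)>0$, and take a dominating family with a positive excess return. Add the inequalities of Lemma 1(i) over the functionals in the sum. Some member of the family then has a larger total value than $Y$, contradicting (ii).

*(iii) ⇒ (iv).* If $\Pi(X)=0$, every prospect with positive weight in the decomposition of Lemma 2 also has $\Pi=0$. Thus $\Delta(Y)$ is the value of the LP in Definition 3 with one variable for each element of $\mathbb X^\circ\cap\mathbb X_Y$. This LP is feasible and bounded. LP duality and Lemma 2 give

$$\Delta(Y)=\min_{\mu,\nu\ge0}\ \max_{X\in\mathbb X^\circ\cap\mathbb X_Y}\big(\Lambda(X)-\Lambda(Y)\big)=\min_{\mu,\nu\ge0}\ \max_{X\in\mathbb X_Y}\big(\Lambda(X)-\Lambda(Y)\big),$$

which proves (iv).

*(iv) ⇒ (v).* Since $\mathbb X^\circ$ is finite, (iv) allows us to choose $K\ge0$ such that

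$$\Lambda(X)-\Lambda(Y)\le K\,\Pi(X)\tag{A.5}$$

for all $X\in\mathbb X^\circ$. By Lemma 2, (A.5) holds throughout $\mathbb X$.

For gains, define

$$\kappa(s)=|\{j\mid\sigma_j>s\}|,\qquad\omega(s)=\int_0^s(1+K)^{\kappa(t)}\,dt,$$

$$m_j=(1+K)^{\kappa(\sigma_j)},\qquad\alpha_j=1+\sum_{k\ge j}\mu_k.$$

Let $w^+=\omega/\omega(1)$. This function is strictly increasing, concave, and linear on $[c^+,1]$, so it belongs to $W^{c^+}$. Give $u$ the slope $\omega(1)\alpha_j/m_j$ on $[g_{j-1},g_j]$. These slopes are positive and non-increasing, since $\alpha_j$ is non-increasing and $m_j$ is non-decreasing.

The slope of $\omega$ is at most $m_j$ to the right of $\sigma_j$, and at least $(1+K)m_j$ to the left. It equals $m_j$ between $\sigma_j$ and $\gamma_j$, because this interval is either a point or contained in $[c^+,1]$. Therefore

$$\omega(s)-\omega(\gamma_j)\le m_j(s-\gamma_j)-Km_j(\sigma_j-s)^+\qquad\forall s\in[0,1].$$

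Substitute $s=G_X(t)$, multiply by $\alpha_j/m_j$, integrate over $[g_{j-1},g_j)$, and sum over $j$. Since $\alpha_j\ge1$, this yields

$$V^+(X)-V^+(Y)\le\mathbb E[X^+]-\mathbb E[Y^+]+\sum_j\mu_j\big(A_j(X)-A_j(Y)\big)-K\,\Pi(X).\tag{A.6}$$

For losses, define

$$\chi(s)=s+\sum_{i:\,q_i<c^-}\nu_i\mathbf 1\{s>q_i\}+\sum_{i<I:\,q_i\ge c^-}\nu_i(s-q_i)^+.$$

This function is strictly increasing, convex on $[c^-,1]$ and concave on $[0,q_1]$. Set $w^-=\chi/\chi(1)$, and set $u(t)=\chi(1)t$ for $t\le0$. Then $V\in\mathcal P$, and (A.1) gives

$$V^-(X)=\mathbb E[X^-]+\sum_i\nu_iB_i(X).\tag{A.7}$$

Combining (A.5)–(A.7), we obtain $V(X)-V(Y)\le\Lambda(X)-\Lambda(Y)-K\Pi(X)\le0$ for all $X\in\mathbb X$.

It remains to obtain the slope ratio $C$. If $q^*=\mathbb P(Y<0)<1$, add a large multiple of $(s-q^*)^+$ to $\chi$. This preserves the stated shape of $\chi$ and makes $\chi(1)$ arbitrarily large. If $q^*=1$, multiply the gain branch of $u$ by a small positive constant instead. Either change leaves $V(Y)$ unchanged and does not increase any $V(X)$. □

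**Proof of Corollary 1.** Under these assumptions, $\mathbb X_Y$ consists exactly of the feasible prospects that first-order dominate $Y$. Each of them alone satisfies (4). Thus $\Delta(Y)=0$ if and only if they all have the same mean as $Y$, which under first-order dominance means the same distribution. □

**Proof of Theorem 2.** (i) The LP for lists is given in Section 4.1. For $m$ assets, the cells in the proof of Lemma 2 are cut out of the simplex of asset weights by $O(n^2)$ hyperplanes. For fixed $m$, their $O(n^{2(m-1)})$ vertices can be enumerated in polynomial time. The corresponding portfolios can serve as $\mathbb X^\circ$, and the LP over them has value $\Delta(Y)$.

(ii) Constraints (6) state that $z^0=\mathbb E[X]$ and $z_j^A=A_j(X)$. Constraints (7) can be satisfied exactly when $X\in\mathbb X_Y$. Constraints (8) can be satisfied exactly when $L_X(z_i^B)\le q_i$, that is, when $Q_X(q_i)\le z_i^B$. For every $t\ge0$, (A.1) gives

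$$\mathbb E[\min\{X^-,t\}]-qt=\int_0^t(L_X(s)-q)\,ds\le\int_q^1Q_X(s)\,ds.$$

Equality holds at $t=Q_X(q)$, which is one of the numbers $x_{k'}^-$. Hence (9) states that $B_i(X)\le z_i^B$.

In (10), the constraints on $\boldsymbol\eta^l$ force $\boldsymbol\eta^l=\lambda_l\mathbf e^l$. If $\lambda_l=0$, the scaled bounds force $\mathbf y^l=0$. Otherwise $(\mathbf y^l/\lambda_l,\mathbf e^l)$ solves the unscaled system. Every feasible solution of (10) thus gives a dominating family whose excess return is the objective value. Conversely, every dominating family with at most $R$ members gives such a solution.

The LP over $\mathbb X^\circ\cap\mathbb X_Y$ has $R$ constraints, so it has an optimal solution with at most $R$ positive weights. Therefore (10) has value $\Delta(Y)$. Each of its $R=O(n)$ copies uses $O(n^2+h)$ binary variables.

(iii) A certificate for $\Delta(Y)>0$ is an assignment of the binary variables in (10), checked by solving the remaining LP. The problem is thus in coNP.

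For hardness, take a graph with $m$ vertices and edge set $\mathcal E$, and an integer $1\le k\le m$. Deciding whether it has a vertex cover of size $k$ is NP-complete. Use equally likely states: one for each vertex, $k$ spare states, one for each edge, and one bonus state. The assets are $Y$ and $X_1,\dots,X_m$, with the following outcomes.

| Asset | Vertex states | Spare states | Edge states | Bonus state |
|---|---|---|---|---|
| $Y$ | $-1$ | $1$ | $1$ | $1$ |
| $X_i$ | $2k-1$ at $i$, otherwise $-1$ | $-1$ | $k$ if incident to $i$, otherwise $0$ | $2$ |

Suppose that a cover of size $k$ exists, and invest $1/k$ in each of its vertices. Over the vertex and spare states together, this portfolio has the same outcomes as $Y$ up to permutation. It pays at least 1 in each edge state and 2 in the bonus state. Every $V\in\mathcal P$ strictly prefers it to $Y$.

Suppose that no such cover exists. Here $g_1=1$, so $A_1(X)=\mathbb E[\min\{X^+,1\}]$. Consider a portfolio with weight $\lambda_0$ on $Y$ and $\lambda_i$ on $X_i$. It pays $2k\lambda_i-1$ in vertex state $i$ and $2\lambda_0-1$ in each spare state. For $t\ge-1$ we have $\min\{t^+,1\}\le(t+1)/2$, with equality only at $t=\pm1$. Hence

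$$nA_1(X)\le k+|\mathcal E|+1=nA_1(Y).$$

Equality requires $\lambda_0\in\{0,1\}$, $\lambda_i\in\{0,1/k\}$ for $i\ge1$, and an outcome of at least 1 in every edge state. If $\lambda_0=0$, these conditions give a cover of size $k$. So $Y$ is the unique maximizer of $A_1$.

For large $\mu_1$, no element of the finite set $\mathbb X^\circ$ then has a larger value of $\mathbb E+\mu_1A_1$ than $Y$. By Lemma 2 and Theorem 1(iv), $Y$ is CPT-optimal. □

**Proof of Theorem 3.** We use two known results.

- Deciding whether equations of the forms $\theta=1$, $\theta+\theta'=\theta''$ and $\theta\theta'=1$ have a common solution with all variables in $[1/2,2]$ is $\exists\mathbb R$-complete (Abrahamsen et al., 2022; Theorem 7 of the arXiv version).
- Given a Boolean formula $\varphi(\xi,\zeta)$ in conjunctive normal form, deciding whether some $\xi$ makes $\varphi(\xi,\cdot)$ unsatisfiable is $\Sigma_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976).

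*Step 1: membership for lists.* Introduce unknowns for the values of $u$ at $a$, $0$, $b$ and the listed outcomes. Do the same for $w^\pm$ at $0$, $1$, the thresholds, and the values taken by $G_X$ and $L_X$ for listed prospects. The shape and optimality conditions are polynomial inequalities in these unknowns. Any solution extends to admissible functions by linear interpolation. In Problem (b), $d$ is a further unknown, and we take a disjunction over its position among the listed probabilities. All three problems are therefore in $\exists\mathbb R$.

*Step 2: states and benchmark.* Consider a system $\Phi$ in $p$ variables ranging over $[1/2,2]$. It consists of equations $\theta\theta'=1$ and weak linear inequalities. Each side of an inequality is a sum of at most $p+2$ *labels*, where a label is a variable or one of the constants $1/2$, $1$, $2$. A linear equation counts as two inequalities. We include in $\Phi$ the relations $\frac12+\frac12=1$ and $1+1=2$, and the bounds $\frac12\le\theta\le2$ for each variable.

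Form a sequence of *blocks* as follows.

- Start with two unlabelled blocks.
- Add $2p+14$ *plain* blocks for each label.
- For each equation $\theta\theta'=1$, add three consecutive blocks labelled $(\theta,2,\theta')$ and three labelled $(\theta,\frac12,\theta')$.

Block $t$ consists of states $2t-1$ and $2t$. Let $N$ be the number of these states. Put $\delta=d$, $\delta=1$ or $\delta=c^-$ in Problem (a), (b) or (c), respectively. Use $n=\lceil N/\delta\rceil$ equally likely states, and take $a=-2N-2$ and $b=1$.

Every prospect will have integer losses $0\le\ell_1\le\dots\le\ell_N$ in the first $N$ states and outcome zero in the others. For a given preference, put

$$\alpha_i=v(i)-v(i-1),\qquad\beta_k=w^-\Big(\frac{N-k+1}{n}\Big)-w^-\Big(\frac{N-k}{n}\Big).$$

These numbers are positive, and $\alpha_i$ is non-increasing. The *cost* of a prospect is

$$-V(X)=\sum_{k=1}^N\beta_kv(\ell_k)=\sum_{k=1}^N\sum_{i=1}^{\ell_k}\alpha_i\beta_k.\tag{A.8}$$

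The benchmark $Y$ has $\ell_k=k$.

*Step 3: alternatives.* We modify $Y$ by the following operations.

- *Raising* block $t$ increases $\ell_{2t-1}$ by one and adds the cost $\alpha_{2t}\beta_{2t-1}$.
- *Lowering* block $t$ decreases $\ell_{2t-1}$ by one and saves $\alpha_{2t-1}\beta_{2t-1}$.
- *Trimming* block $t$ decreases $\ell_{2t}$ by one and saves $\alpha_{2t}\beta_{2t}$.
- *Filling* blocks $t,t+1,t+2$ sets their six losses to $2t+4$.
- *Clearing* these three blocks sets their six losses to $2t-2$.

Operations on disjoint blocks preserve the order of the losses, and their effects on (A.8) add up. The list $\mathbb X$ consists of $Y$ and the following prospects. Within each prospect, the operations use distinct blocks.

1. For each ordered pair of distinct blocks with the same label, include two prospects. Both raise the first block. One lowers the second block, and the other trims it.
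2. For each linear inequality of $\Phi$, raise one plain block for each term on the larger side, and lower one for each term on the smaller side. The blocks carry the labels of these terms.
3. For each equation $\theta\theta'=1$, fill its triple $(\theta,2,\theta')$. Lower five plain blocks labelled $\theta$, five labelled $\theta'$, and two labelled $2$.
4. For each such equation, clear its triple $(\theta,\frac12,\theta')$. Raise seven plain blocks labelled $\theta$, seven labelled $\theta'$, three labelled $\frac12$, and four labelled $2$.
5. Set $(\ell_1,\ell_2)=(0,1)$ and raise block 2.

For Problem (c), the second benchmark $Y'$ has losses $\ell_k=N+k$. The list $\mathbb X'$ contains $Y'$ and, for each $k<N$, the prospect obtained from $Y'$ by decreasing $\ell_k$ and increasing $\ell_{k+1}$ by one.

*Step 4: a rationalizing preference solves $\Phi$.* We first show that $\beta_4\le\dots\le\beta_N$.

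- In Problem (a), this follows from concavity of $w^-$ on $[0,N/n]$.
- In Problem (b), prospect 5 gives $\alpha_4\beta_3\ge\alpha_1\beta_1+\alpha_2\beta_2$, so $\beta_3>\beta_2$. Thus $w^-$ is not convex on $[(N-3)/n,1]$. It must then be concave on $[0,(N-3)/n]$, which gives the claim.
- In Problem (c), optimality of $Y'$ gives $\alpha_{N+k+2}\beta_{k+1}\ge\alpha_{N+k}\beta_k$, so $\beta_{k+1}\ge\beta_k$.

It follows that the cost of raising a labelled block is at most the saving from lowering it, and at most the saving from trimming it. The prospects of type 1 require this cost to be at least both savings of every other block with the same label. All these quantities are therefore equal for a given label.

In particular, $\alpha$ and $\beta$ take constant values $\hat\alpha_t$ and $\hat\beta_t$ on each labelled block $t$, and $z_t=\hat\alpha_t\hat\beta_t$ depends only on the label. Scale $u$ so that label $1$ has value 1. By type 2, the label values satisfy all linear inequalities of $\Phi$. In particular, the constants have their nominal values. We now denote the value of a variable label by the variable itself.

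Index the blocks of a triple locally by $1,2,3$. Filling it adds the cost

$$z_1+z_2+z_3+4(\hat\alpha_2\hat\beta_1+\hat\alpha_3\hat\beta_2+\hat\alpha_3\hat\beta_1)\le5z_1+z_2+5z_3+\frac{4z_1z_3}{z_2}.\tag{A.9}$$

Here we used $\hat\alpha_2\hat\beta_1\le z_1$, $\hat\alpha_3\hat\beta_2\le z_3$ and $\hat\alpha_3\hat\beta_1=(\hat\alpha_2\hat\beta_1)(\hat\alpha_3\hat\beta_2)/z_2$. Equality holds if $\hat\alpha_1=\hat\alpha_2$ and $\hat\beta_2=\hat\beta_3$.

Clearing the triple saves

$$3(z_1+z_2+z_3)+4(\hat\alpha_1\hat\beta_2+\hat\alpha_2\hat\beta_3+\hat\alpha_1\hat\beta_3)\ge7z_1+3z_2+7z_3+\frac{4z_1z_3}{z_2}.\tag{A.10}$$

Here $\hat\alpha_1\hat\beta_2\ge z_1$, $\hat\alpha_2\hat\beta_3\ge z_3$ and $\hat\alpha_1\hat\beta_3=(\hat\alpha_1\hat\beta_2)(\hat\alpha_2\hat\beta_3)/z_2$. Equality holds if $\hat\beta_1=\hat\beta_2$ and $\hat\alpha_2=\hat\alpha_3$.

Optimality of $Y$ against the prospects of types 3 and 4 now implies

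$$5\theta+5\theta'+2+2\theta\theta'\ge5\theta+5\theta'+4,$$

$$7\theta+7\theta'+\tfrac32+8\ge7\theta+7\theta'+\tfrac32+8\theta\theta'.$$

Thus $\theta\theta'=1$, and the label values solve $\Phi$.

*Step 5: a solution of $\Phi$ gives a rationalizing preference.* Set $z_1=1$ and $z_2=2$ for the two unlabelled blocks. For every other block $t$, let $z_t$ be the value of its label. Start with $\hat\alpha_1=\hat\beta_1=1$, and define

$$\hat\alpha_{t+1}=\hat\alpha_t\min\{1,z_{t+1}/z_t\},\qquad\hat\beta_{t+1}=\hat\beta_t\max\{1,z_{t+1}/z_t\}.$$

Then $\hat\alpha$ is non-increasing, $\hat\beta$ is non-decreasing, and $\hat\alpha_t\hat\beta_t=z_t$.

Use these values for both indices of each block as the increments of piecewise linear functions $v$ on $[0,N]$ and $w^-$ on $[0,N/n]$. Extend each function with its last slope. Normalize $w^-$, and rescale $v$ so that the products $\alpha_i\beta_k$ are preserved. The function $v$ is concave. The function $w^-$ is concave on $[0,1]$ and linear on $[\delta,1]$. With linear functions for gains, this preference is admissible in the relevant problem.

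In a triple $(\theta,2,\theta')$ the middle value is the largest, so the recursion gives equality in (A.9). In a triple $(\theta,\frac12,\theta')$ it is the smallest, which gives equality in (A.10). Hence the prospects of types 1, 3, 4 and 5 cost exactly as much as $Y$. The extra cost of a prospect of type 2 is the slack of its inequality, which is non-negative. So $Y$ is optimal.

In Problem (c), $Y'$ is also optimal, because $v$ is linear beyond $N$ and $\beta$ is non-decreasing.

*Step 6: proof of (i).* The construction takes polynomial time, and the systems $\Phi$ include those of the first cited result. Steps 1, 4 and 5 thus prove $\exists\mathbb R$-completeness for lists. The cost $\sum_k\beta_kv(\ell_k)$ is concave on the convex set of ordered loss vectors. A benchmark is therefore optimal in its list exactly when it is optimal in the convex hull of that list. This proves hardness for long-only portfolios.

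*Step 7: proof of (ii).* Let $\varphi(\xi,\zeta)$ be given, with $\xi\in\{0,1\}^m$. Introduce variables $\theta_i,\theta_i'$ for $i=1,\dots,m$, subject to

$$\theta_i\theta_i'=1,\qquad\theta_i+\theta_i'=2+\tfrac12.$$

The solutions correspond to the vectors $\xi^*\in\{0,1\}^m$: the pair $(\theta_i,\theta_i')$ is $(2,\frac12)$ if $\xi_i^*=1$, and $(\frac12,2)$ otherwise. For every $\xi$ such that $\varphi(\xi,\cdot)$ is satisfiable, add the inequality

$$\sum_{i=1}^m\big[(1-\xi_i)\theta_i+\xi_i\theta_i'\big]\ge(m-1)\cdot\tfrac12+2.\tag{A.11}$$

The $i$th term is $\frac12$ if $\xi_i=\xi_i^*$, and $2$ otherwise. So (A.11) holds exactly when $\xi\ne\xi^*$. The resulting system is solvable if and only if some $\xi^*$ makes $\varphi(\xi^*,\cdot)$ unsatisfiable.

There may be exponentially many inequalities (A.11), but they do not affect the states or the benchmark. Fix in advance the plain block used for each possible term. The prospect of type 2 for (A.11) then has an outcome vector of the form $x^0+\sum_i\xi_i\mathbf d^i$.

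Let $x^1,\dots,x^T$ be the polynomially many other prospects. The whole feasible set is described by

$$x=\sum_{l=0}^Ts_lx^l+\sum_i\xi_i\mathbf d^i,\qquad\sum_{l=0}^Ts_l=1,\qquad\xi_i\le s_0\ \ \forall i,$$

together with the requirement that each clause of $\varphi(\xi,\zeta)$ has at least $s_0$ true literals. The variables $s$, $\xi$ and $\zeta$ are binary. This is a bounded mixed-binary linear system of polynomial size, and Steps 4 and 5 complete the reduction. □

**Proof of Corollary 2.** Apply the preceding construction to the system

$$\theta\theta'=1,\qquad\theta+\theta'=2+\tfrac12,\qquad\theta=\theta'.$$

It has no solution, so by Step 4 no admissible functional makes $Y$ optimal.

Construct two functionals as in Step 5 from $(\theta,\theta')=(2,\frac12)$ and $(\frac12,2)$. Under each, $Y$ is at least as good as every prospect other than the two that encode $\theta=\theta'$. Each of those two prospects has the extra cost $3/2$ under one functional and $-3/2$ under the other. Hence $Y$ maximizes the sum of the two functionals. □

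## References

Abrahamsen, M., Adamaszek, A., & Miltzow, T. (2022). The art gallery problem is ∃ℝ-complete. *Journal of the ACM*, 69(1). arXiv:1704.06969.

Arvanitis, S., Scaillet, O., & Topaloglou, N. (2020). Spanning analysis of stock market anomalies under prospect stochastic dominance. arXiv:2004.02670.

Arvanitis, S., & Topaloglou, N. (2017). Testing for prospect and Markowitz stochastic dominance efficiency. *Journal of Econometrics*, 198(2), 253–270.

Balas, E. (1979). Disjunctive programming. *Annals of Discrete Mathematics*, 5, 3–51.

Baucells, M., & Heukamp, F. H. (2006). Stochastic dominance and cumulative prospect theory. *Management Science*, 52(9), 1409–1423.

Bawa, V. S., Bodurtha, J. N., Rao, M. R., & Suri, H. L. (1985). On determination of stochastic dominance optimal sets. *Journal of Finance*, 40(2), 417–431.

Bernard, C., Chen, J. S., & Vanduffel, S. (2015). Rationalizing investors' choices. *Journal of Mathematical Economics*, 59, 10–23.

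Chew, S. H., Karni, E., & Safra, Z. (1987). Risk aversion in the theory of expected utility with rank dependent probabilities. *Journal of Economic Theory*, 42(2), 370–381.

Dentcheva, D., & Ruszczyński, A. (2003). Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14(2), 548–566.

Dentcheva, D., & Ruszczyński, A. (2006). Inverse stochastic dominance constraints and rank dependent expected utility theory. *Mathematical Programming*, 108, 297–311.

Egozcue, M. (2026). Revealed preference and probabilistic sophistication on general state spaces: A cumulative dominance approach. arXiv:2612.26473.

Fishburn, P. C. (1974). Convex stochastic dominance with continuous distribution functions. *Journal of Economic Theory*, 7(2), 143–158.

Kopa, M., & Post, T. (2009). A portfolio optimality test based on the first-order stochastic dominance criterion. *Journal of Financial and Quantitative Analysis*, 44(5), 1103–1124.

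Levy, H., & Wiener, Z. (1998). Stochastic dominance and prospect dominance with subjective weighting functions. *Journal of Risk and Uncertainty*, 16(2), 147–163.

Machina, M. J. (1982). "Expected utility" analysis without the independence axiom. *Econometrica*, 50(2), 277–323.

Polisson, M., Quah, J. K.-H., & Renou, L. (2020). Revealed preferences over risk and uncertainty. *American Economic Review*, 110(6), 1782–1820.

Post, T. (2003). Empirical tests for stochastic dominance efficiency. *Journal of Finance*, 58(5), 1905–1931.

Post, T., & Levy, H. (2005). Does risk seeking drive stock prices? A stochastic dominance analysis of aggregate investor preferences and beliefs. *Review of Financial Studies*, 18(3), 925–953.

Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1), 1–22.

Tversky, A., & Kahneman, D. (1992). Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty*, 5, 297–323.

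Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1), 23–33.

Xu, P., & Liesiö, J. (2025). Optimization models for cumulative prospect theory under incomplete preference information. *European Journal of Operational Research*. doi:10.1016/j.ejor.2025.08.013.

Zhang, S., Delage, E., & Xu, H. (2026). Adaptive preference elicitation in preference robust CPT-based shortfall. arXiv:2611.02059.
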